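\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\qed}{\hfill$\square$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{\bf\Large When is Post Randomization Optimal among All Differentially Private Mechanisms? A Dependence Threshold for Log-Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Post Randomization Methods (PRAM) protect a categorical dataset by passing each record independently through a stochastic matrix. A curator could instead use any $\alpha$-differentially private mechanism acting on the whole dataset, and for dependent records one expects this freedom to increase the Mutual Information between raw and released data. We show that below a threshold it gives no increase at all. Let the records follow a log-linear model with a positive baseline distribution $p$ and interactions of bounded order, of total strength at most $\beta$ per record. For every $\alpha$ and almost every $p$, if $\beta$ is below a positive constant independent of the number of records, then PRAM is exactly optimal among all $\alpha$-differentially private mechanisms. The optimum is unique up to equivalence, and its matrix does not depend on the interactions. The largest $\beta$ for which PRAM is optimal throughout the model is $\alpha+O(\log\alpha)$ as $\alpha\to\infty$, for every $p$. As $\alpha\to0$ it is of order $\alpha$ if $p$ has a unique most balanced split, and it is $\alpha/2+O(\alpha^2)$ for the uniform binary baseline. The bound on the order is needed: on $n$ bits, PRAM can fail to be optimal for a law exponentially close to uniform.
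\end{abstract}

\section{Introduction}

Before publishing census or survey microdata, a statistical agency usually perturbs the categorical variables that could identify a respondent. One of the standard tools is \emph{Post Randomization} (PRAM), see \citet{Gou98}, a descendant of the randomized response of \citet{War65}. The agency fixes a stochastic matrix $M$ and redraws every record, independently of the others, from the row of $M$ indexed by its true category.

\citet{ABC20} proposed a principle for choosing the perturbation: maximize the Mutual Information between the raw and the released dataset, subject to the \emph{Differential Privacy} of \citet{Dwo06}. They state both the objective and the constraint for the entire dataset, and then optimize over a parametric family of PRAM matrices. Their formulation raises a more basic question. Randomized response treats records separately because each respondent sees only one of them. PRAM is applied by a curator who sees them all, and who could correlate the noise, add noisy counts, or publish synthetic data. Should such a curator use PRAM at all?

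For independent records the chain rule shows that nothing is gained by a joint mechanism. Real records are dependent, through households, neighbourhoods and time. For suitably dependent bits and small privacy parameter $\alpha$, a joint mechanism can carry information of order $\alpha n$ \citep{De12}, whereas PRAM carries $O(\alpha^2n)$. We know of no exact solution of the problem for a general class of dependent datasets of unbounded size.

In this work we give one for log-linear models with interactions of bounded order. We measure dependence by a number $\beta$ that bounds how far the interactions can move the log-odds of one record. For every $\alpha$ and almost every baseline distribution, PRAM with the best one-record matrix remains the exact and essentially unique optimum for all $\beta$ below a positive threshold that does not depend on $n$. We then locate the threshold. It is $\alpha+O(\log\alpha)$ for large $\alpha$. For small $\alpha$ it is of order $\alpha$ when the baseline has a unique most balanced split, and it is $\alpha/2+O(\alpha^2)$ for the uniform binary baseline. Roughly speaking, a joint mechanism can help only when the other records say as much about an individual as that individual's own released value.

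Section~\ref{sec:rev} reviews the background. Section~\ref{sec:main} presents the model, the optimality theorem and some examples. Section~\ref{sec:sharp} shows where optimality ends, and Section~\ref{sec:concl} lists open questions. The proofs are in the Appendix.

\section{Literature Review}\label{sec:rev}

\subsection{Mutual Information under Differential Privacy}

Let $X=(X_1,\dots,X_n)$ have law $\mu$ on $[S]^n$, where $[S]=\{1,\dots,S\}$ and $S\ge2$. A \emph{mechanism} is a conditional distribution $Q$ of an output $W$ given $X$. The output space is arbitrary.

\begin{definition}[\citealp{Dwo06}]
Let $\alpha>0$. The mechanism $Q$ is $\alpha$-differentially private ($\alpha$-DP) if $Q(\cdot\mid x)\le e^\alpha Q(\cdot\mid x')$ whenever $x$ and $x'$ differ in one record.
\end{definition}

We write $H$, $I$ and $D$ for entropy, Mutual Information and Kullback--Leibler divergence. We study the program of \citet{ABC20} with no restriction on the form of the mechanism:
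\begin{equation}\label{prog}
\max_{Q\ \text{is}\ \alpha\text{-DP}} I(X;W).
\end{equation}
By \emph{a PRAM} we mean any mechanism $Q(z\mid x)=\prod_iM_i(x_i,z_i)$ built from $\alpha$-DP stochastic matrices, which may be rectangular and may differ between records. \emph{PRAM with matrix $M$} is the case $M_i=M$.

\subsection{The optimal matrix for one record}

Let $p$ be a probability vector with positive entries. Products of vectors are taken entrywise. For a nonempty proper subset $E\subset[S]$, put
\[
m^E=\frac{1+(e^\alpha-1)\I_E}{1+(e^\alpha-1)p(E)},\qquad \sigma_E=p\,m^E .
\]
\citet[Theorem 4]{KOV16} show that, for $n=1$ and $\mu=p$, problem \eqref{prog} reduces to the linear program
\begin{equation}\label{lp}
\text{minimize }\sum_Et_EH(\sigma_E)\quad\text{subject to}\quad t\ge0,\quad\sum_Et_E\sigma_E=p ,
\end{equation}
where $t$ stands for the matrix with columns $t_Em^E$. Constant columns have been omitted, since they are combinations of $m^E$ and $m^{E^c}$. We call $(p,\alpha)$ \emph{regular} if \eqref{lp} has a unique solution, and we then denote its matrix by $M_{p,\alpha}$.

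\medskip\noindent\textbf{Fact 1.} \emph{If $S=2$, every $(p,\alpha)$ is regular. For every $S$ and $\alpha$, the pair $(p,\alpha)$ is regular for Lebesgue almost every $p$.}\medskip

\citet{KOV16} single out two matrices, for large and small $\alpha$ respectively. \emph{Randomized response} has diagonal entries $e^\alpha/(e^\alpha+S-1)$ and off-diagonal entries $1/(e^\alpha+S-1)$. The \emph{binary mechanism} applies two-category randomized response to $\I_E(X)$, where $\{E,E^c\}$ is a \emph{most balanced split}, meaning that it maximizes
\[
q(E)=p(E)(1-p(E)).
\]
See also \citet{Wan16} for uniform $p$, and \citet{Hol17} for the extreme points of the feasible set.

\subsection{Mechanisms for a whole dataset}

General bounds on the value of \eqref{prog} are given by \citet{McG10}, \citet{De12} and \citet{CY16}. Exact optimizers are known for other objectives. \citet{GRS12} treat a single count. \citet{ECP13} describe a region of priors on which an explicit mechanism maximizes the probability of a correct guess. \citet{WYZ16} give bounds for Hamming distortion that coincide for the uniform prior. \citet{SY22} treat the design of a private mechanism as the choice of a distribution of posteriors, as we do below.

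The closest result in spirit is that of \citet{KOV14}: when each party holds one bit and there is no curator, no interactive protocol improves on randomized response. Their proof uses the fact that the likelihood of a transcript factorizes over the parties, which fails for a curator. For example, a noisy parity of two bits is $\alpha$-DP but cannot be obtained by post-processing a PRAM. Finally, \citet{Cha22} study binary Markov chains under the different notion of Bayesian differential privacy, and suggest that correlated noise might win in Mutual Information.

\section{Optimality of PRAM among all private mechanisms}\label{sec:main}

\subsection{Model of the records}

Fix a baseline $p$ with positive entries and an integer $k\ge2$.

\begin{definition}
The class $\G(\beta)$ consists of all laws, on any number $n$ of records, of the form
\begin{equation}\label{model}
\mu(x)\propto\prod_{i=1}^np(x_i)\,\exp\Big(\sum_{A}U_A(x_A)\Big).
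\end{equation}
Here $A$ runs over a finite family of sets of at most $k$ records, repetitions being allowed, and there are numbers $b_A$ such that
\[
0\le U_A\le b_A,\qquad \sum_{A\ni i}b_A\le\beta\quad\text{for every }i .
\]
\end{definition}

The lower bound on $U_A$ is only a normalization, so interactions of both signs are covered. A record may interact with any number of others. Terms with $|A|=1$ allow the distributions of the records to differ from $p$ and from each other. The class is closed under conditioning on the values of some records.

\subsection{Main result}

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ depending only on $p$ and $k$, and for regular $(p,\alpha)$ a constant $\beta_0(p,k,\alpha)>0$, with the following property. Assume one of these cases:
\begin{enumerate}
\item[(a)] $(p,\alpha)$ is regular, $\beta\le\beta_0(p,k,\alpha)$, and $M=M_{p,\alpha}$;
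\item[(b)] $p$ has a unique most balanced split, $\alpha\le c$, $\beta\le c\alpha$, and $M$ is the binary mechanism;
\item[(c)] $p=(\frac12,\frac12)$, $\alpha\le c$, $\beta\le\alpha/2-C\alpha^2$, and $M$ is randomized response;
\item[(d)] $\alpha\ge C$, $\beta\le\alpha-2\log\alpha-C$, and $M$ is randomized response.
\end{enumerate}
Let $X$ have any law in $\G(\beta)$, on any number $n$ of records, and let $Z$ be the output of PRAM with matrix $M$. Then the output $W$ of every $\alpha$-DP mechanism satisfies
\begin{equation}\label{concl}
\sum_{|B|=l}I(X_B;W)\le\sum_{|B|=l}I(X_B;Z),\qquad l=1,\dots,n,
\end{equation}
where $B$ runs over sets of records. In particular $I(X;W)\le I(X;Z)$. If $I(X;W)=I(X;Z)$, then some function of $W$ is sufficient for $X$ and has the same conditional law given $X$ as $Z$.
\end{theorem}

The curator therefore needs no knowledge of the interactions beyond the bounds $k$ and $\beta$. By \eqref{concl}, the same release is best for a randomly chosen subsample of any size. Read as a privacy statement, the theorem gives the exact largest Shannon leakage that $\alpha$-DP permits for these data.

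For fixed $n$, stability of an optimum under small perturbations of $\mu$ is a matter of continuity. The content of the theorem is that the permitted $\beta$ does not shrink with $n$, although laws in $\G(\beta)$ can be nearly singular with respect to $p^{\otimes n}$. Proposition~\ref{prop:frag} below shows that such uniformity is false for general perturbations.

The idea of the proof is as follows. Every posterior of a private mechanism is a \emph{signed} mixture of posteriors with product likelihoods. If the weights were nonnegative and carried by the outputs of $M$, Jensen's inequality would finish the argument. We prove that a suitable form of Jensen's inequality survives the negative weights once it is summed over the records. To do so we attach to each record a defect $d_i$, which measures how far the likelihood is from factoring through one column of $M$. Record $i$ contributes a gain proportional to $d_i$, while all the errors caused by dependence add up to a smaller multiple of $\sum_id_i$. The errors are controlled by running a telescoping recursion for marginals, of the kind used in approximate counting by \citet{Wei06} and \citet{GK12}, in an algebra of operators.

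\subsection{Examples}

\subsubsection{Spatial data}
Place the records on a graph of maximum degree $\mathsf d$, and let $U_{\{i,j\}}=J\,\I(x_i=x_j)$ on each edge, with $J>0$. Then $\beta=\mathsf dJ$. By (d), randomized response solves \eqref{prog} as soon as $\alpha\ge C$ and $\alpha-2\log\alpha\ge\mathsf dJ+C$, whatever the size of the graph. No decay of correlations is assumed, so models with long-range order are included.

\subsubsection{A binary time series}
A stationary symmetric binary Markov chain with lag-one correlation $\rho$ belongs to $\G(\beta)$ with $\beta=2\log\frac{1+|\rho|}{1-|\rho|}$. By (c), for small $\alpha$ and $|\rho|\le\alpha/8-C\alpha^2$, the value of \eqref{prog} is
\[
H(Z_1,\dots,Z_n)-nH\Big(\frac1{1+e^\alpha},\frac{e^\alpha}{1+e^\alpha}\Big),
\]
where $Z$ is the chain observed through randomized response.

\subsubsection{Unperturbed variables and unknown parameters}
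\citet{ABC20} ask what happens when other categorical variables $Y$, dependent on $X$, are released unchanged. Suppose that every conditional law of $X$ given $Y=y$ lies in $\G(\beta)$, with $\beta$ as in Theorem~\ref{thm:main}. We have $I(X,Y;W,Y)=H(Y)+I(X;W\mid Y)$. Hence the same matrix $M$ is optimal, even among mechanisms that use $Y$ and are $\alpha$-DP for each of its values.

Similarly, suppose that the law of $X$ given a latent parameter $\Theta$ always lies in $\G(\beta)$. From $I(X;W)=I(\Theta;W)+I(X;W\mid\Theta)$ we see that PRAM is within $I(\Theta;X)$ of the optimum.

\section{The dependence threshold}\label{sec:sharp}

Two records are enough to show that the ranges in Theorem~\ref{thm:main} cannot be much enlarged.

\begin{theorem}\label{thm:conv}
There are $c,C>0$, depending only on $p$, such that in each of the following cases $\G(\beta)$ contains a law on two records for which no PRAM solves \eqref{prog}:
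\begin{enumerate}
\item[(i)] $\alpha\le c$ and $\beta=C\alpha$;
\item[(ii)] $p=(\frac12,\frac12)$, $\alpha\le c$ and $\beta=\alpha/2+C\alpha^2$;
\item[(iii)] $\alpha\ge C$ and $\beta=\alpha+2\log\alpha$.
\end{enumerate}
For $n/2$ independent copies of this pair, every PRAM falls short of the optimum by at least a positive multiple of $n$.
\end{theorem}

Let $\beta^*(\alpha)$ be the supremum of those $\beta$ such that, for every law in $\G(\beta)$, some PRAM solves \eqref{prog}. The two theorems give the following.

\begin{corollary}
Fix $p$ and $k\ge2$. Then $\beta^*(\alpha)>0$ whenever $(p,\alpha)$ is regular, and
\[
\beta^*(\alpha)=
\begin{cases}
\alpha+O(\log\alpha)&\text{as }\alpha\to\infty,\\
\Theta(\alpha)&\text{as }\alpha\to0,\text{ if $p$ has a unique most balanced split},\\
\alpha/2+O(\alpha^2)&\text{as }\alpha\to0,\text{ if }p=(\frac12,\frac12).
\end{cases}
\]
\end{corollary}

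The leading constants $1$ and $1/2$ do not depend on $k$. At a fixed privacy level, however, the bound on the order cannot be removed.

\begin{proposition}\label{prop:frag}
Let $p=(\frac12,\frac12)$. For every $\alpha>0$ there is $c>0$ such that, for all large even $n$, some law $\mu$ on $n$ bits satisfies $\max_x|2^n\mu(x)-1|\le e^{-cn}$ and admits no PRAM solving \eqref{prog}. Consequently, for fixed $\alpha$, $\beta^*(\alpha)$ tends to zero at least exponentially fast in $k$.
\end{proposition}

\section{Conclusions and future work}\label{sec:concl}

Within the ranges of Theorem~\ref{thm:main}, an optimization over all private mechanisms on $S^n$ datasets is solved exactly by one matrix with $S$ rows. This justifies the restriction to PRAM made by \citet{ABC20}, provided that all stochastic matrices are allowed. Theorem~\ref{thm:conv} shows how much dependence is needed before the restriction has a cost.

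Several questions remain. We have not computed the constants $c$, $C$ and $\beta_0$, which would be needed to certify a particular survey. We do not know $\beta^*(\alpha)$ exactly at intermediate $\alpha$, nor whether it is positive when \eqref{lp} has several solutions. The threshold is a worst case over the class, so individual laws beyond it may still have PRAM as an optimum. Finally, our results concern pure Differential Privacy and information about the records. They do not say that PRAM is best for estimating a given population parameter.

\appendix
\section{Appendix}

Throughout, $\E$ is expectation under $\mu$, $\|\Phi\|_1=\E|\Phi(X)|$, and $|v|$ is the $\ell_1$ norm of a vector. Constants $c,C$ may change from line to line and never depend on $n$ or on the interactions. By \eqref{model},
\begin{equation}\label{cond}
\frac{\mu(a\mid x_{-i})}{\mu(b\mid x_{-i})}\le e^\beta\frac{p(a)}{p(b)},\qquad e^{-\beta}\le\frac{\mu(a\mid x_{-i})}{p(a)}\le e^\beta .
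\end{equation}
Let $K=\{v\in[0,\infty)^S:v_a\le e^\alpha v_b\text{ for all }a,b\}$. This is the cone over the cube $[1,e^\alpha]^S$, so it is generated by the vectors $m^E$. Let $K_n$ be the cone of functions $F$ on $[S]^n$ all of whose sections $F(\cdot,x_{-i})$ lie in $K$.

\subsection{Proof of Fact 1}

For $S=2$, \eqref{lp} has only one feasible point. In general, write the columns as $c_Es_E$ with $s_E=1+(e^\alpha-1)\I_E$. The feasible vectors $(c_E)$ form a polytope that does not depend on $p$, and the objective is linear on it. It is enough to show that two distinct vertices $(c_E)$ and $(c'_E)$ tie only on a null set. The difference of their Mutual Informations is
\[
\sum_E(c_E-c_E')\big(\langle p,s_E\log s_E\rangle-\langle p,s_E\rangle\log\langle p,s_E\rangle\big).
\]
This is analytic in $p\in(0,\infty)^S$, and it is homogeneous of degree one because $\sum_E(c_E-c'_E)s_E=0$. If it vanished on a subset of the simplex of positive measure, it would vanish identically. Differentiating twice in $p(1)$ would give $\sum_E(c_E-c'_E)s_E(1)^2/\langle p,s_E\rangle\equiv0$. The summands have their poles on distinct hyperplanes, so $c_E=c'_E$ for all $E$, a contradiction.\qed

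\subsection{A sufficient condition for optimality}

Let $m_1,\dots,m_S$ be a basis of $\mathbb R^S$ consisting of positive vectors, and let $\ell_1,\dots,\ell_S$ be the dual basis. Suppose that the nonzero columns of $M$ are positive multiples of the $m_y$ with $y\in\mathcal Y\subseteq[S]$. We call these symbols \emph{active}. The functions
\[
F_z(x)=\prod_im_{z_i}(x_i),\qquad z\in[S]^n,
\]
form a basis of the functions on $[S]^n$. To a function $G$ of $z$ we associate the linear operator $\widehat G$ defined by $\widehat GF_z=G(z)F_z$. The map $G\mapsto\widehat G$ preserves sums and products.

Let $r_i=r_i(z)$ be the $i$th marginal of the law $F_z\mu/\E F_z$. Each coordinate $r_i(a)$ is a function of $z$, and
\begin{equation}\label{ident}
\E\big[\widehat{r_i(a)}\,\Phi\big]=\E\big[\I(X_i=a)\,\Phi\big]\quad\text{for every }\Phi,
\end{equation}
because this holds for $\Phi=F_z$.

Given $F\in K_n$ with $\E F=1$, let $\nu_i$ be the $i$th marginal of $F\mu$ and put $\tE G=\E[\widehat GF]$. The functional $\tE$ is linear and satisfies $\tE1=1$ and $\tE r_i=\nu_i$, but it need not be positive. For a function $s:[S]\to\mathbb R$ vanishing on $\mathcal Y$, define
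\begin{equation}\label{gap}
\Delta_i=H(\nu_i)-\tE\big(H(r_i)-s(z_i)\big).
\end{equation}

\begin{lemma}\label{lem:cert}
Suppose that $\sum_i\Delta_i\ge0$ for every $\mu\in\G(\beta)$ and every such $F$, with equality only if $F$ is proportional to some $F_z$ with $z\in\mathcal Y^n$. Then the conclusions of Theorem~\ref{thm:main} hold for $M$.
\end{lemma}

\noindent\textbf{Proof.}
Let $Q$ be $\alpha$-DP, and let $F^w(x)$ be the density of $Q(\cdot\mid x)$ at $w$ with respect to the law of $W$. For almost every $w$ we have $F^w\in K_n$ and $\E F^w=1$, and $F^w\mu$ is the posterior. The average of $F^w$ over $w$ is the constant function $1=\sum_{z\in\mathcal Y^n}\mathbb P(Z=z\mid X=\cdot)$. The term indexed by $z$ is a multiple of $F_z$, so the average of $\tE G$ over $w$ is the expectation of $G(Z)$. Averaging the hypothesis therefore gives
\[
\sum_iH(X_i\mid W)\ge\sum_iH(X_i\mid Z).
\]

Now condition on $X_B=x_B$. The remaining records have a law in $\G(\beta)$, the mechanism is still $\alpha$-DP in them, and $Z_B$ is independent of $(X_{B^c},Z_{B^c})$. Hence
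\begin{equation}\label{pinned}
\sum_{i\notin B}H(X_i\mid W,X_B)\ge\sum_{i\notin B}H(X_i\mid Z,X_B)\quad\text{for every }B .
\end{equation}
The chain rule, averaged over all orderings of the records, reads
\[
\binom nl^{-1}\sum_{|B|=l}H(X_B\mid W)=\sum_{j=0}^{l-1}\frac1{(n-j)\binom nj}\sum_{|B|=j}\ \sum_{i\notin B}H(X_i\mid W,X_B).
\]
Together with \eqref{pinned}, this proves \eqref{concl}.

If $I(X;W)=I(X;Z)$, then \eqref{pinned} is an equality for $B=\emptyset$. So $F^w$ is almost surely proportional to $F_{z(w)}$ for some $z(w)\in\mathcal Y^n$. Thus $z(W)$ is sufficient, and $\mathbb P(z(W)=z\mid X=\cdot)$ is a multiple of $F_z$. These functions sum to $1$, so by linear independence they coincide with $\mathbb P(Z=z\mid X=\cdot)$.\qed

\subsection{Defects, norms and a recursion}

Fix $\mu$, $F$ and a reference output $z^*\in\mathcal Y^n$, to be chosen later. Write $G^*=G(z^*)$. The operator associated with $\I(z_i=y)$ is
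\[
(P_{i,y}\Phi)(x)=m_y(x_i)\,\ell_y\big(\Phi(\cdot,x_{-i})\big).
\]
Put $V_i=F(\cdot,X_{-i})\in K$ and $\omega_{i,y}=\sum_a\mu(a\mid X_{-i})m_y(a)$, and define
\begin{gather*}
\lambda_{i,y}=\E[P_{i,y}F]=\E[\omega_{i,y}\ell_y(V_i)],\qquad d_{i,y}=\|P_{i,y}F\|_1=\E[\omega_{i,y}|\ell_y(V_i)|],\\
d_i=\sum_{y\ne z_i^*}d_{i,y}.
\end{gather*}
Note that $\sum_y\lambda_{i,y}=1$. If all the defects $d_i$ vanish, then $F$ is proportional to $F_{z^*}$. By Lemma~\ref{lem:cert}, Theorem~\ref{thm:main} will follow if in each case we can choose $z^*$ so that
\begin{equation}\label{goal}
\sum_i\Delta_i\ge c'\sum_id_i\quad\text{for some }c'>0 .
\end{equation}

Let $\|G\|$ be the operator norm of $\widehat G$ on $L^1(\mu)$, and define the seminorm
\[
[G]=\|\widehat GF-G^*F\|_1 .
\]
For vector-valued $G$, both are summed over the coordinates. We have $\|1\|=1$, $[1]=0$, and
\begin{gather*}
\max_z|G(z)|\le\|G\|,\qquad|\tE G|\le\|G\|,\qquad|\tE G-G^*|\le[G],\\
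\|G_1G_2\|\le\|G_1\|\|G_2\|,\qquad[G_1G_2]\le\|G_1\|[G_2]+\|G_2\|[G_1].
\end{gather*}
The last inequality follows from $\widehat G_1\widehat G_2F-G_1^*G_2^*F=\widehat G_1(\widehat G_2-G_2^*)F+G_2^*(\widehat G_1-G_1^*)F$. Summing power series gives $\|e^G\|\le e^{\|G\|}$ and $[e^G]\le e^{\|G\|}[G]$. Likewise, if $\|G\|\le1/2$, then each of $e^G-1$, $\log(1+G)$ and $(1+G)^{-1}-1$ has norm at most $2\|G\|$ and seminorm at most $4[G]$. If $G$ depends only on $z_i$, then $[G]\le(\max G-\min G)\,d_i$. We use these rules without further comment.

\medskip
A \emph{subsystem} $\tau$ is obtained from \eqref{model} by deleting some terms $U_A$ and fixing the values of some records. The other records are \emph{free}. For a free record $i$, let $\beta_i^\tau$ be the sum of $b_A$ over the undeleted terms containing $i$. Let $r_i^\tau(z)$ be the $i$th marginal of the subsystem after it is tilted by $\prod_{j\text{ free}}m_{z_j}(x_j)$. This is a function of $z$, and its norm and seminorm are always taken with respect to the original $\mu$, $F$ and $z^*$.

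Order the undeleted terms containing $i$. For such a term $A$, let $A'$ be its set of free records other than $i$. Let $\tau(A,a)$ be obtained from $\tau$ by fixing $x_i=a$ and deleting $A$ and all later terms containing $i$.

When all terms containing $i$ are deleted, the tilted partition function of the other free records does not depend on $a$. Restore these terms one at a time. Restoring $A$ multiplies the partition function by the expectation of $e^{U_A}$ in the tilted subsystem $\tau(A,a)$. Writing the joint law of $X_{A'}$ as a product of conditional laws, we obtain
\begin{equation}\label{rec}
\begin{gathered}
r_i^\tau(a)\propto p(a)\,m_{z_i}(a)\,e^{h_i^\tau(a)},\qquad h_i^\tau(a)=\sum_{A\ni i}\log(1+G_{A,a}),\\
G_{A,a}=\sum_{x\in[S]^{A'}}\big(e^{U_A(a,x)}-1\big)\prod_{j\in A'}r_j^{\tau_j}(x_j).
\end{gathered}
\end{equation}
Here the sum is over undeleted terms, the fixed arguments of $U_A$ are suppressed, and $\tau_j$ is $\tau(A,a)$ with the records of $A'$ preceding $j$ fixed at their values in $x$. Each $\tau_j$ has fewer free records than $\tau$. Since $A$ has been deleted,
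\begin{equation}\label{load}
\beta_j^{\tau_j}\le\beta-b_A .
\end{equation}
If $i$ is the only free record, the products are empty, which starts the inductions below.

Finally, put $u_i=\max_{\tau,a}[h_i^\tau(a)]$, a maximum over a finite set. For any numbers $w_j\ge0$,
\begin{equation}\label{sum}
\sum_i\sum_{A\ni i}b_A\sum_{j\in A}w_j\le k\beta\sum_jw_j .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}, cases (a) and (b)}

We take the basis vectors among the $m^E$, and put $\pi_y=p\,m_y$. We will arrange that, for some $L\ge1$ and $\gamma\in\mathbb R^S$:
\begin{enumerate}
\item[(C1)] $\alpha\le L$, $|\gamma|\le L$, and $|\ell_y(v)|\le L|v|/\alpha$ for all $y$ and $v\in\mathbb R^S$;
\item[(C2)] the function $\Psi(\sigma)=H(\sigma)-\langle\gamma,\sigma\rangle$ vanishes at the active $\pi_y$, and is at least $\alpha^2/L$ at every other $\sigma_E$.
\end{enumerate}

\emph{Case (a).} The unique solution of \eqref{lp} is a vertex, so its nonzero columns are linearly independent. Complete them to a basis with other vectors $m^E$, which span $\mathbb R^S$. By strict complementarity \citep{GT56}, a solvable linear program has a primal and a dual optimal solution for which each dual slack vanishes exactly when the corresponding primal variable is positive. The dual slacks of \eqref{lp} are the numbers $\Psi(\sigma_E)$. So (C1) and (C2) hold with some $L=L(p,\alpha)$.

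\emph{Case (b).} Write $m^E=1+a_E\chi_E$, where $\chi_E=\I_E-p(E)$ and $a_E=\alpha+O(\alpha^2)$. Let $\{E_1,E_2\}$ be the most balanced split. Choose $E_3,\dots,E_S$ so that $\chi_{E_1},\chi_{E_3},\dots,\chi_{E_S}$ is a basis of $p^\perp$. Put $m_y=m^{E_y}$ and $\mathcal Y=\{1,2\}$. The vector $1$ is a convex combination of $m_1$ and $m_2$, and $\chi_{E_y}=(m_y-1)/a_{E_y}$. Hence the $m_y$ form a basis whose dual functionals are $O(1/\alpha)$.

Take $\gamma=-\log p-c_1-c_2\chi_{E_1}$, so that $\Psi(\sigma)=c_1+c_2\langle\chi_{E_1},\sigma\rangle-D(\sigma\|p)$. We have $D(\sigma_E\|p)=\alpha^2q(E)/2+O(\alpha^3)$. Moreover $\langle\chi_{E_1},\sigma_E\rangle$ is $O(\alpha)$ for all $E$, and equals $\pm\alpha q(E_1)+O(\alpha^2)$ for $E=E_1,E_2$. Solving $\Psi(\pi_1)=\Psi(\pi_2)=0$ gives $c_2=O(\alpha^2)$ and $c_1=\alpha^2q(E_1)/2+O(\alpha^3)$. Therefore
\[
\Psi(\sigma_E)=\tfrac12\alpha^2\big(q(E_1)-q(E)\big)+O(\alpha^3).
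\]
So (C1) and (C2) hold for all small $\alpha$ with a single $L=L(p)$.

\medskip
It remains to prove \eqref{goal} under (C1) and (C2) when $\beta\le c\alpha$. In the rest of this subsection, constants depend only on $p$, $k$ and $L$. The convex hull $\mathcal P$ of the $\sigma_E$ has diameter at most $C\alpha$, and the entries of its elements are at least $c$.

\begin{lemma}\label{lem:weak}
Let $\xi_i=r_i-\pi_{z_i}$ and $\zeta_i=H(r_i)-H(\pi_{z_i})$. If $\beta\le c$, then for every choice of $z^*$,
\[
\|\xi_i\|\le C\beta,\qquad\sum_i\big([\xi_i]+[\zeta_i]\big)\le C\alpha\beta\sum_id_i .
\]
\end{lemma}

\noindent\textbf{Proof.}
By \eqref{cond} and (C1), $P_{i,y}$ has operator norm at most $C/\alpha$. As functions of $z_i$, both $\pi_{z_i}(a)$ and $\log\pi_{z_i}(a)$ are bounded by $C$ and vary by at most $C\alpha$. So they have norm at most $C$ and seminorm at most $C\alpha d_i$.

Suppose that $\eta=\max_a\|h_i^\tau(a)\|$ is below a small constant $\eta_0$. By \eqref{rec}, $r_i^\tau(a)=\pi_{z_i}(a)e^{g(a)}$, where
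\[
g(a)=h_i^\tau(a)-\log\Big(1+\sum_b\pi_{z_i}(b)\big(e^{h_i^\tau(b)}-1\big)\Big).
\]
Thus
\begin{equation}\label{gb}
\|g(a)\|\le C\eta,\qquad[g(a)]\le C(u_i+\eta\alpha d_i).
\end{equation}
The same two bounds then hold for $r_i^\tau-\pi_{z_i}=\pi_{z_i}(e^g-1)$, and for
\[
H(r_i^\tau)-H(\pi_{z_i})=-\langle r_i^\tau-\pi_{z_i},\log\pi_{z_i}\rangle-\langle r_i^\tau,g\rangle .
\]
In particular $\|r_i^\tau\|\le C$ and $[r_i^\tau]\le C(u_i+\alpha d_i)$.

We now induct on the number of free records. If $\eta\le\eta_0$ in all smaller subsystems, then $\|G_{A,a}\|\le Cb_A$. Hence $\|h_i^\tau(a)\|\le C\beta$, which is at most $\eta_0$ when $\beta\le c$. So $\eta\le C\beta$ in every subsystem.

Taking seminorms in \eqref{rec} gives $u_i\le C\sum_{A\ni i}b_A\sum_{j\in A}(u_j+\alpha d_j)$. By \eqref{sum} and $\beta\le c$, we get $\sum_iu_i\le C\alpha\beta\sum_id_i$. The lemma follows from the bounds \eqref{gb} applied to the full system.\qed

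\medskip
\emph{Choice of $z^*$.} Fix $i$. Let $\kappa=\E\langle p,V_i\rangle$, $v=\E V_i/\kappa\in K$ and $\sigma=pv\in\mathcal P$. Let $z_i^*$ be an active symbol $y$ minimizing $|\sigma-\pi_y|$, and write $\pi_*$ and $m_*$ for the corresponding vectors. Let $\bar\nu=\tE\pi_{z_i}=\sum_y\lambda_{i,y}\pi_y$. We claim that
\begin{equation}\label{three}
|\sigma-\bar\nu|\le C\alpha\beta d_i,\qquad c\alpha d_i\le|\sigma-\pi_*|\le C\alpha d_i,\qquad\Psi(\sigma)\ge c\alpha^2d_i .
\end{equation}

By \eqref{cond}, $\kappa$ and $\omega_{i,y}$ lie in $[e^{-\beta},e^\beta]$. So $|\ell_y(v)-\lambda_{i,y}|\le C\beta d_{i,y}$ and $|\ell_y(v)|\le Cd_{i,y}$. The two upper bounds in \eqref{three} follow from
\[
\sigma-\pi_*=\sum_{y\ne z_i^*}\ell_y(v)(\pi_y-\pi_*),\qquad\bar\nu-\pi_*=\sum_{y\ne z_i^*}\lambda_{i,y}(\pi_y-\pi_*).
\]

For the lower bound on $|\sigma-\pi_*|$, let $m_*=m^E$ and consider the linear functional
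\[
\Lambda(v')=\sum_{a\in E,\ b\notin E}(e^\alpha v'_b-v'_a).
\]
It vanishes at $m_*$, and each summand is nonnegative on $K$. Fix $b_0\notin E$. For $v'\in K$, every entry of $v'-v'_{b_0}(1+(e^\alpha-1)\I_E)$ is then at most $\Lambda(v')$ in absolute value. By (C1), $|\ell_y(v')|\le C\Lambda(v')/\alpha$ for $y\ne z_i^*$. Taking $v'=V_i$ and using linearity,
\[
\alpha d_i\le C\,\E\Lambda(V_i)=C\kappa\Lambda(v-m_*)\le C|\sigma-\pi_*| .
\]

For the last bound, write $\sigma$ as a convex combination $\sum_Et_E\sigma_E$. Then
\[
\Psi(\sigma)=\sum_Et_E\big(\Psi(\sigma_E)+D(\sigma_E\|\sigma)\big).
\]
Each bracket is nonnegative, and it is at least $c\alpha^2$ unless $\sigma_E=\pi_*$. For inactive $\sigma_E$ this is (C2). For active $\pi_y\ne\pi_*$, (C1) and $\ell_y(m_y-m_*)=1$ give $|\pi_y-\pi_*|\ge c\alpha$. The choice of $z_i^*$ then gives $|\pi_y-\sigma|\ge c\alpha/2$, and Pinsker's inequality applies. If $t_*$ is the weight of $\pi_*$, we obtain $\Psi(\sigma)\ge c\alpha^2(1-t_*)\ge c\alpha|\sigma-\pi_*|$. This proves \eqref{three}.

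\medskip
\emph{Conclusion.} Take $s(y)=\Psi(\pi_y)$ in \eqref{gap}. Then
\[
\Delta_i=H(\bar\nu+\tE\xi_i)-\langle\gamma,\bar\nu\rangle-\tE\zeta_i .
\]
For $\beta\le c$, the first two derivatives of $H$ are bounded within distance $C\beta$ of $\mathcal P$. Replace $\bar\nu$ by $\sigma$, $\tE\xi_i$ by $\xi_i^*$, and $\tE\zeta_i$ by $\zeta_i^*=H(\pi_*+\xi_i^*)-H(\pi_*)$. This yields
\[
\Delta_i\ge\Psi(\sigma)+\big\{H(\sigma+\xi_i^*)-H(\sigma)-H(\pi_*+\xi_i^*)+H(\pi_*)\big\}-C\big(\alpha\beta d_i+[\xi_i]+[\zeta_i]\big).
\]
The second difference in braces is at most $C|\xi_i^*||\sigma-\pi_*|\le C\alpha\beta d_i$ in absolute value. Summing over $i$ and using \eqref{three} and Lemma~\ref{lem:weak},
\[
\sum_i\Delta_i\ge\alpha(c\alpha-C\beta)\sum_id_i .
\]
This gives \eqref{goal} when $\beta$ is at most a small enough multiple of $\alpha$.\qed

\subsection{Proof of Theorem \ref{thm:main}, case (c)}

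Label the categories $\pm1$ and let $\theta=\tanh(\alpha/2)$. The basis of case (b) is $m_y(a)=1+\theta ya$. Both symbols are active, so $s=0$. Lemma~\ref{lem:weak} applies because $\beta\le\alpha\le c$.

Here $m_1$ and $m_{-1}$ generate $K$, so $P_{i,y}F\ge0$. Let $\bar z=\tE z_i\in[-1,1]$, and let $z_i^*$ be its sign, with either choice if $\bar z=0$. Then $\|P_{i,\pm1}F\|_1=(1\pm\bar z)/2$ and $1-\bar z^2\ge2d_i$.

The mean of $r_i$ is $g=t+\xi$, where $t=\theta z_i$ and $\xi=\xi_i(1)-\xi_i(-1)$. We have $\Delta_i=\tE\phi(g)-\phi(\tE g)$, where
\[
\phi(g)=\frac{g^2}2+\psi(g),\qquad\psi(g)=\sum_{l\ge2}\frac{g^{2l}}{2l(2l-1)} .
\]
Put $\mathcal E_i=\alpha([\xi]+\alpha^2d_i)$. We know that $\|t\|\le C$, $[t]\le C\alpha d_i$ and $\|\xi\|\le C\alpha$. Since $g^2=\theta^2+2t\xi+\xi^2$, it follows that $\|g^2\|\le C\alpha$ and $[g^2]\le C([\xi]+\alpha^2d_i)$. Hence $[\psi(g)]\le C\mathcal E_i$. Both $\tE g$ and $g^*$ are $O(\alpha)$, so $|\psi(\tE g)-\psi(g^*)|\le C\alpha^3[g]\le C\mathcal E_i$. Also $|\tE\xi^2-(\tE\xi)^2|\le4\|\xi\|[\xi]\le C\mathcal E_i$. Therefore
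\[
\Delta_i\ge\tfrac12\theta^2(1-\bar z^2)+\tE\big((t-\theta\bar z)\xi\big)-C\mathcal E_i .
\]

The middle term equals $\E[\widehat\xi\,\Phi]$, where
\[
\Phi=\theta(1-\bar z)P_{i,1}F-\theta(1+\bar z)P_{i,-1}F,\qquad\|\Phi\|_1\le\theta(1-\bar z^2).
\]
Write $\Phi=\Phi_0+x_i\Phi_1$ with $\Phi_0,\Phi_1$ functions of $x_{-i}$. Checking on $m_{\pm1}$ shows that $\widehat t\,\Phi=\Phi_1+\theta^2x_i\Phi_0$. By \eqref{ident}, $\E[\widehat g\,\Phi]=\E[X_i\Phi]$. Subtracting,
\[
\E[\widehat\xi\,\Phi]=(1-\theta^2)\,\E[X_i\Phi_0].
\]
By \eqref{cond}, $|\E[X_i\mid X_{-i}]|\le\tanh(\beta/2)\le\beta/2$ and $\|\Phi_0\|_1\le e^\beta\|\Phi\|_1$. Consequently
\[
\Delta_i\ge\tfrac12\theta(\theta-\beta e^\beta)(1-\bar z^2)-C\mathcal E_i .
\]
By Lemma~\ref{lem:weak}, $\sum_i\mathcal E_i\le C\alpha^3\sum_id_i$. Provided that $\theta\ge\beta e^\beta$, we obtain
\[
\sum_i\Delta_i\ge\big(\theta(\theta-\beta e^\beta)-C\alpha^3\big)\sum_id_i .
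\]
Since $\theta-\beta e^\beta=\alpha/2-\beta+O(\alpha^2)$, this gives \eqref{goal} when the constant $C$ in (c) is large enough.\qed

\subsection{Proof of Theorem \ref{thm:main}, case (d)}

Constants now depend only on $p$ and $k$. Put $\varepsilon=e^{-\alpha}$ and $\delta=e^{\beta-\alpha}$. By the hypothesis, $\beta\le\alpha$ and $\alpha^2\delta$ is as small a constant as we wish. Let $e_y$ denote the unit vectors and take $m_y=\varepsilon\mathbf 1+(1-\varepsilon)e_y$. All symbols are active, so $s=0$.

The matrix with columns $m_y$ and its inverse both differ from the identity by $O(\varepsilon)$. By \eqref{cond}, $P_{i,y}$ therefore differs from multiplication by $\I(x_i=y)$ by an operator of norm at most $C\delta$. If $G$ depends only on $z_A$ with $|A|\le k$, then $\widehat G=\sum_{y\in[S]^A}G(y)\prod_{j\in A}P_{j,y_j}$, and so
\begin{equation}\label{local}
\|G\|\le(1+C\delta)\max|G|,\qquad[G]\le C\max|G|\sum_{j\in A}d_j .
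\end{equation}

\begin{lemma}\label{lem:strong}
Let $\xi_i=r_i-e_{z_i}$. For every choice of $z^*$,
\begin{gather*}
\|\xi_i\|\le C\delta,\qquad[\xi_i]\le C\delta(u_i+d_i),\\
\|H(r_i)\|\le C\alpha\delta,\qquad[H(r_i)]\le C\alpha\delta(u_i+d_i),
\end{gather*}
and $\sum_iu_i\le C\alpha\sum_id_i$.
\end{lemma}

\noindent\textbf{Proof.}
We show by induction on the number of free records that
\begin{equation}\label{ind}
\|h_i^\tau(a)-h_i^\tau(y)\|\le\beta_i^\tau+1\quad\text{for all }a,y .
\end{equation}

We first record what \eqref{ind} implies. Put $\delta'=\exp(\beta_i^\tau-\alpha)\le\delta$, and for $a\ne y$ put
\[
t_{a,y}=\varepsilon\,\frac{p(a)}{p(y)}\,e^{h_i^\tau(a)-h_i^\tau(y)},\qquad T_y=\sum_{a\ne y}t_{a,y}.
\]
Then $\|t_{a,y}\|\le C\delta'$, $[t_{a,y}]\le C\delta'u_i$, $\|\log t_{a,y}\|\le C\alpha$ and $[\log t_{a,y}]\le2u_i$. By \eqref{rec},
\begin{align*}
r_i^\tau-e_{z_i}&=\sum_y\I(z_i=y)\sum_{a\ne y}\frac{t_{a,y}}{1+T_y}\,(e_a-e_y),\\
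H(r_i^\tau)&=\sum_y\I(z_i=y)\Big(\log(1+T_y)-\sum_{a\ne y}\frac{t_{a,y}\log t_{a,y}}{1+T_y}\Big).
\end{align*}
So the four displayed bounds of the lemma hold for $r_i^\tau$, with $\delta'$ in place of $\delta$.

For the inductive step, apply these bounds to the subsystems $\tau_j$ in \eqref{rec}. By \eqref{load}, they hold there with $\delta'\le\delta e^{-b_A}$. Substitute $r_j^{\tau_j}=e_{z_j}+(r_j^{\tau_j}-e_{z_j})$ and expand the product. With $g_{A,a}(z)=U_A(a,z_{A'})$, we get $1+G_{A,a}=e^{g_{A,a}}+R$, where every term of $R$ contains a coordinate of some $r_j^{\tau_j}-e_{z_j}$. Since $(e^{b_A}-1)e^{-b_A}\le b_A$,
\begin{equation}\label{rem}
\|R\|\le C\delta b_A,\qquad[R]\le C\delta b_A\sum_{j\in A}(u_j+d_j).
\end{equation}
By \eqref{local}, $\|e^{-g_{A,a}}\|\le2$ and $[e^{-g_{A,a}}]\le C\sum_{j\in A}d_j$. As $\delta b_A\le\delta\alpha$ is small, the function
\[
\log(1+G_{A,a})-g_{A,a}=\log(1+e^{-g_{A,a}}R)
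\]
also satisfies the bounds \eqref{rem}. By \eqref{local} again, $\|g_{A,a}-g_{A,y}\|\le(1+C\delta)b_A$. Summing over $A$, the left side of \eqref{ind} is at most $(1+C\delta)\beta_i^\tau\le\beta_i^\tau+1$. This closes the induction.

The same decomposition gives $u_i\le C\sum_{A\ni i}b_A\sum_{j\in A}(d_j+\delta u_j)$. By \eqref{sum}, $\sum_iu_i\le C\alpha\sum_i(d_i+\delta u_i)$. The last claim follows because $\alpha\delta$ is small.\qed

\medskip
Choose $z_i^*$ to maximize $\lambda_{i,y}$, and abbreviate it to $*$, so that $\lambda_{i,*}\ge1/S$. For $v\in K$ and $y\ne*$, expanding $v$ in the basis gives
\[
0\le v_y-\varepsilon v_*=(1-\varepsilon)\Big(\ell_y(v)+\varepsilon\sum_{y'\ne*}\ell_{y'}(v)\Big).
\]
So the negative part of $\ell_y(v)$ is at most $\varepsilon\sum_{y'\ne*}|\ell_{y'}(v)|$. Since $ce^{-\beta}\le\omega_{i,y'}\le1$ for all $y'$, we obtain
\begin{equation}\label{neg}
0\le d_{i,y}-\lambda_{i,y}\le C\delta d_i\qquad(y\ne*).
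\end{equation}
In particular $(1-C\delta)d_i\le1-1/S$, and so $d_i\le1-1/(2S)$.

Consider the probability vector $\nu'=(1-d_i)r_i^*+\sum_{y\ne*}d_{i,y}e_y$. We have
\[
\nu_i=r_i^*+\sum_{y\ne*}\lambda_{i,y}(e_y-e_*)+(\tE\xi_i-\xi_i^*),\qquad\nu'=r_i^*+\sum_{y\ne*}d_{i,y}(e_y-e_*)-d_i\xi_i^* .
\]
By \eqref{neg} and Lemma~\ref{lem:strong}, $|\nu_i-\nu'|\le C\delta(u_i+d_i)$. By \eqref{cond} and $F\in K_n$, every entry of $\nu_i$ is at least $ce^{-2\alpha}$. Hence
\[
H(\nu')\le-\langle\nu',\log\nu_i\rangle\le H(\nu_i)+C\alpha\delta(u_i+d_i).
\]
On the other hand, for $y\ne*$ we have $-\log\nu'(y)\ge1-\nu'(y)\ge\nu'(*)\ge1/(4S)$. Therefore
\[
H(\nu')=-(1-d_i)\langle r_i^*,\log\nu'\rangle-\sum_{y\ne*}d_{i,y}\log\nu'(y)\ge(1-d_i)H(r_i^*)+\frac{d_i}{4S}.
\]
Lemma~\ref{lem:strong} also gives $H(r_i^*)\le C\alpha\delta$ and $\tE H(r_i)\le H(r_i^*)+C\alpha\delta(u_i+d_i)$. Combining these estimates, $\Delta_i\ge d_i/(4S)-C\alpha\delta(u_i+d_i)$. Summing over $i$,
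\[
\sum_i\Delta_i\ge\Big(\frac1{4S}-C\alpha^2\delta\Big)\sum_id_i ,
\]
which is \eqref{goal}.\qed

\subsection{Proof of Theorem \ref{thm:conv}}

We begin with two remarks on binary records, using the notation $\theta$ and $F_z=\prod_i(1+\theta z_ix_i)$ of case (c).

First, each column of an $\alpha$-DP matrix with two rows is a nonnegative combination of the two columns of randomized response. So every PRAM on binary records is a post-processing of randomized response.

Second, put $\Ent(F)=\E[F\log F]-\E F\log\E F$. The Mutual Information of a mechanism with finitely many outputs is the sum of $\Ent$ over its columns. If $F=\sum_z\lambda_zF_z\in K_n$, then for small $t>0$ the columns $tF$ and $(2^{-n}-t\lambda_z)F_z$ form an $\alpha$-DP mechanism. Hence, if some PRAM solves \eqref{prog}, then
\begin{equation}\label{nec}
\Ent(F)\le\sum_z\lambda_z\Ent(F_z)\quad\text{for all }F=\sum_z\lambda_zF_z\in K_n .
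\end{equation}

\emph{(i)} Let $E$ maximize $q(E)$, and write $q=q(E)$ and $\chi=\I_E-p(E)$. For $0<\eta\le1/2$, the law
\[
\mu(x)=p(x_1)p(x_2)\big(1+\eta\chi(x_1)\chi(x_2)\big)
\]
belongs to $\G(3\eta)$ and has both marginals equal to $p$. By \eqref{lp}, every PRAM satisfies
\[
I(X;Z)\le I(X_1;Z_1)+I(X_2;Z_2)\le2\max_{E'}D(\sigma_{E'}\|p)=\alpha^2q+O(\alpha^3).
\]
Let $a=\alpha/(1+2\alpha)$ and $Q(\pm1\mid x)=\frac12\big(1\pm a(\chi(x_1)+\chi(x_2))\big)$. Its likelihood ratios between neighbouring datasets are at most $1+a/(1-2a)=1+\alpha$, so it is $\alpha$-DP. Its output is uniform, so Pinsker's inequality gives
\[
I(X;W)\ge\tfrac12a^2\,\E\big(\chi(X_1)+\chi(X_2)\big)^2=a^2(q+\eta q^2).
\]
This exceeds the previous bound when $\eta$ is a large enough multiple of $\alpha$ and $\alpha$ is small.

\emph{(ii)} Let $U=\beta\,\I(x_1=x_2)$. Then $\mu(x)=(1+\rho x_1x_2)/4$ with $\rho=\tanh(\beta/2)$, and $\rho\le\theta$ for small $\alpha$. Take
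\[
F=1-\theta x_1x_2=\sum_z\tfrac14(1-z_1z_2/\theta)F_z\in K_2 .
\]
Then $\Ent(F)=\theta^2/2+O(\theta^3)$. Using $\log F_z=\log(1-\theta^2)+\frac\alpha2(z_1x_1+z_2x_2)$, and writing $\rho_z=\rho z_1z_2$,
\[
\Ent(F_z)=\alpha\theta(1+\rho_z)+(1+\theta^2\rho_z)\log\frac{1-\theta^2}{1+\theta^2\rho_z}=\theta^2(1+\rho_z)+O(\theta^4).
\]
The right side of \eqref{nec} is therefore $\theta^2-\theta\rho+O(\theta^3)$. So \eqref{nec} forces $\rho\le\theta/2+O(\theta^2)$, that is, $\beta\le\alpha/2+O(\alpha^2)$ with an absolute constant. It fails for the stated $\beta$ if $C$ is large.

\emph{(iii)} Let $\Omega=\{(1,1),(2,2)\}$, $U=\beta\,\I_\Omega$ and $\varepsilon=e^{-\alpha}$. Then $\eta=\mu(\Omega^c)=O(\varepsilon/\alpha^2)$. Write $H_\Omega$ for entropies computed conditionally on $X\in\Omega$. The number $h_0=H_\Omega(X)>0$ depends only on $p$. Every mechanism satisfies
\[
(1-\eta)H_\Omega(X\mid W)\le H(X\mid W)\le H_\Omega(X\mid W)+H(\eta,1-\eta)+2\eta\log S ,
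\]
and the last two terms are $O(\varepsilon/\alpha)$.

On $\Omega$, every PRAM is a post-processing of binary randomized response. The two responses disagree with probability $2\varepsilon/(1+\varepsilon)^2$, and in that case the posterior equals the prior. So $H(X\mid Z)\ge(2-o(1))\varepsilon h_0$ as $\alpha\to\infty$, uniformly over PRAMs.

Instead, pass the number of records equal to $1$ through the truncated geometric mechanism of \citet{GRS12},
\[
\frac1{1+\varepsilon}\begin{bmatrix}1&\varepsilon-\varepsilon^2&\varepsilon^2\\ \varepsilon&1-\varepsilon&\varepsilon\\ \varepsilon^2&\varepsilon-\varepsilon^2&1\end{bmatrix},
\]
which is $\alpha$-DP. On $\Omega$ the count is $0$ or $2$. The middle output contributes at most $\varepsilon h_0$ to $H_\Omega(X\mid W)$, and the other two contribute $O(\alpha\varepsilon^2)$. So $H(X\mid W)\le(1+o(1))\varepsilon h_0$, which proves (iii).

In all three cases the gap is bounded below uniformly over PRAMs. Mutual Information is additive over independent pairs that are perturbed independently, which proves the last assertion.\qed

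\subsection{Proof of Proposition \ref{prop:frag}}

Constants here depend only on $\alpha$. Let $\E_0$ be expectation under the uniform law on $\{\pm1\}^n$, and let $T\Phi(z)=\E_0[\Phi F_z]$. The operator $T$ acts on each coordinate by $a+bx\mapsto a+\theta bx$. Let $\varphi(u)=u\log u$.

\emph{A consequence of optimality.} Suppose that $\mu\propto f$ with $1/2\le f\le2$, and that some PRAM is optimal. We claim that
\begin{equation}\label{l1}
\E_0\big|T^{-1}\varphi(Tf)\big|\le Cn .
\end{equation}
Since $\varphi(bu)=b\varphi(u)+u\varphi(b)$, we may rescale so that $\E_0f=1$, and then $f\le4$. Define $g$ by $Tg(z)=\Ent(F_z)$. The right side of \eqref{nec} is then $\E_0[gF]$. The function $F=1-\theta\,\mathrm{sign}(g)$ lies in $K_n$ and has $\Ent(F)\ge0$. Hence, with $Z$ the output of randomized response,
\[
\theta\,\E_0|g|\le\E_0g=I(X;Z)\le n\log2 .
\]
Moreover
\[
Tg(z)=\sum_i\E_0\big[fF_z\log(1+\theta z_iX_i)\big]-\varphi(Tf(z)).
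\]
The $i$th summand is obtained from $f$ by applying $T$ in the coordinates other than $i$ and a fixed linear map in coordinate $i$. Its image under $T^{-1}$ is therefore bounded by $C$. This proves \eqref{l1}.

\emph{A law violating \eqref{l1}.} Let $\Sigma=\sum_ix_i$. For $t>0$ and $l\ge0$, write $\cos lt+\mathrm i\,\theta^{-1}\sin lt=R_le^{\mathrm it_l}$. Then
\[
T^{-1}\cos(lt\Sigma)=R_l^n\cos(t_l\Sigma),\qquad R_l^2=1+(\theta^{-2}-1)\sin^2lt\in[1,\theta^{-2}].
\]
Fix $t$ so small that $R_2>R_1^2$. Then fix $\kappa\in(R_2^{-1/2},R_1^{-1})$ such that the numbers $\kappa^lR_l$, $l\ge0$, are distinct; this excludes only countably many values. These numbers tend to zero, and $\kappa R_1<1<\kappa^2R_2$. So they have a maximum $\Gamma>1$, attained at a single index $l_0\ge2$.

Take $f=1+(\kappa R_1)^n\cos(t_1\Sigma)$. It is exponentially close to $1$, and $Tf=1+\kappa^n\cos(t\Sigma)$. From the series $\varphi(1+y)=y+\sum_{j\ge2}(-y)^j/(j(j-1))$ we get, for large $n$,
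\[
\varphi(Tf)=\sum_{l\ge0}c_l\cos(lt\Sigma),\qquad|c_l|\le2\kappa^{ln},\qquad|c_{l_0}|\sim\frac{2^{1-l_0}\,\kappa^{l_0n}}{l_0(l_0-1)} .
\]
Apply $T^{-1}$ term by term. The terms with $l\ne l_0$ contribute at most $2\sum_{l\ne l_0}(\kappa^lR_l)^n=o(\Gamma^n)$. For even $n$,
\[
\E_0|\cos(t_{l_0}\Sigma)|\ge\E_0\cos^2(t_{l_0}\Sigma)=\tfrac12\big(1+\cos^n(2t_{l_0})\big)\ge\tfrac12 .
\]
So the left side of \eqref{l1} is at least $c\,\Gamma^n$. For large even $n$, no PRAM is therefore optimal for $\mu\propto f$.

Finally, let $n$ be the largest even integer not exceeding $k$. Then $\mu$ has the form \eqref{model} with the single term $U=\log f-\min\log f$, which is exponentially small in $k$.\qed

\end{document}
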